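# Pixel Models of Arbitrarily Rough Media: Algebraic Discretization Error for Strict Bounds in Nonlinear Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Inferences about conductivity or elastic moduli are usually computed on a grid of pixels, even when the prior information restricts only the pointwise values of the unknown. This paper bounds the resulting error without assuming smoothness, periodicity or separation of scales. On a bounded Lipschitz domain, every measurable medium with values in a compact set of symmetric positive definite materials has a counterpart on pixels of side $h$ whose response to all square-integrable sources is correct to $O(h^\gamma)$, for some $\gamma>0$. The prior must be relaxed by an arbitrarily small amount $\eta$. For conduction, each pixel holds an admissible material multiplied by a number within $\eta$ of one, and $\gamma$ does not depend on $\eta$. For linear elasticity, a volume fraction $\eta$ may hold other materials obeying nearly the same ellipticity bounds, and $\gamma$ may depend on $\eta$. Lipschitz integral properties of the medium are preserved to $\eta+O(h^\gamma)$. It follows that two finite-dimensional problems bracket the strict bounds in these nonlinear inverse problems, whatever the number of data. The constants come from compactness arguments and are not computed.

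**Keywords.** Strict bounds, discretization error, nonlinear inverse problems, impedance tomography, effective media, homogenization, neutral inclusions.

## 0 Preamble

Consider a resistivity survey of a plate whose conductivity is known to lie between 1 and 9 and is otherwise unrestricted. We compute with pixels of side $h$. The truth might be a checkerboard of the values 1 and 9, much finer than the pixels. It then conducts almost like the uniform value 3, while its pixel averages are close to 5. On every grid, therefore, averaging misrepresents some admissible model by a fixed amount.

For the checkerboard we know what to put in the pixels. A medium with structure on every scale, including the scale $h$, has no evident effective conductivity. We shall see that suitable pixel values exist nonetheless. If isotropic values between 0.99 and 9.09 are allowed, every admissible medium has a pixel counterpart that reproduces all normalized measurements to within $Kh^\gamma$. Reducing the one per cent allowance changes $K$ but not $\gamma$.

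## 1 Introduction

Strict bounds are the extreme values of a functional over the models that obey the prior constraints and fit the data. A search confined to a finite-dimensional family can miss the extremes and give confidence intervals that are too short. Stark [22] asked how large this error can be at a given resolution. Building on Lang [13], he showed how to bracket the true bounds when the data depend linearly on the model. One of Lang's devices is to solve the discretized problem with an enlarged data tolerance.

When the unknown is the leading coefficient of an elliptic equation, the dependence is nonlinear, and the example above shows that the approximation used in the linear theory fails. The closest earlier results are of four kinds.

- **Compactness.** The theory of H-convergence of Spagnolo, Murat and Tartar [1] implies that pixel models approximate all media uniformly. It supplies no rate.
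- **Effective media.** Backus [4] found the effective medium for layered bodies. Capdeville, Guillot and Marigo [6] give a practical construction for general elastic media, for which I know of no uniform error bound. Owhadi and Zhang [19] upscale rough conductivities in harmonic coordinates, in the plane or under a Cordes-type condition; see also [7].
- **Nonlocal coarse models.** Målqvist and Peterseim [15] obtain error $O(h)$ for arbitrary coefficients, using basis functions adapted to the medium. The coarse operator is only quasi-local. Gallistl and Peterseim [8] reduce it to a local coefficient under an additional criterion on the medium, and [5] advocates inverting for the quasi-local operator itself.
- **Inverse problems.** Rondi [20] studies discretization together with regularization. Kaltenbacher and Manns [12] construct relaxations for a coefficient of a lower-order term. Sarieddine and Jimenez [21] bound the metric entropy of boundary data for rough conductivities.

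Here we obtain an algebraic rate for ordinary pixel models, uniformly over all media, in every dimension and at every finite contrast. I know of no earlier result of that kind.

The method replaces small cubes of the medium, one at a time, by pixel patterns that the dominant fields cannot detect. This is the principle of neutral inclusions [18, Ch. 7], [2]. We also borrow comparison with constant coefficients from Avellaneda and Lin [3], and the use of Gram determinants across scales from Li [14]. The difficulty is that a rough medium can distort some fields so much that no neutral pattern is evident, and that each replacement alters the fields everywhere else. We show that whenever the first obstacle occurs a determinant drops, and that a depth-first order of replacement controls the second.

Section 2 states the theorem and the resulting bracket. Section 3 collects tools for comparing media. Section 4 constructs neutral substitutes, and section 5 introduces the determinant. Section 6 proves that most small cubes either admit a substitute or lower the determinant. Section 7 completes the proof, and section 8 discusses its limits.

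## 2 Strict Bounds for an Unknown Medium

### 2.1 Notation

The body $\Omega\subset\mathbf R^d$ is a bounded connected Lipschitz domain. We treat two equations together.

- *Conduction:* the field $u$ is scalar, $Du=\nabla u$, and $S=\mathbf R^d$.
- *Elasticity:* $u$ has $d\ge2$ components, $Du$ is its symmetrized gradient, and $S$ is the space of symmetric $d\times d$ matrices.

Put $N=\dim S$. A *material* is a symmetric linear map on $S$, with operator norm $|\cdot|$. The admissible materials form a nonempty compact set $\mathsf M$, and satisfy $a\le A\le b$ as quadratic forms, with $a>0$. A *medium* is a measurable material-valued function with $a/2\le A(t)\le 2b$. The prior set $\mathsf C$ consists of the media on $\Omega$ with values in $\mathsf M$. For $h=2^{-j}$, an *$h$-pixel medium* is constant on the intersection of $\Omega$ with each dyadic cube of side $h$.

Let $V$ be either $H^1_0(\Omega)$, or the space of fields in $H^1(\Omega)$ whose traces are orthogonal in $L^2(\partial\Omega)$ to the kernel of $D$. These choices give the Dirichlet and Neumann problems. We norm $V$ by $\|Dv\|_{L^2}$, which is equivalent to the $H^1$ norm. For a source $f\in V^*$, define $u_f\in V$ and the symmetric *response* $R_A$ by

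$$\int_\Omega A\,Du_f\cdot Dv=f[v]\quad(v\in V),\qquad R_A(f,g)=g[u_f].$$

A *unit source* has the form $f[v]=\int_\Omega f_1\cdot v+\int_{\partial\Omega}f_2\cdot v$, where $f_1$ and $f_2$ have $L^2$ norm at most one. Write

$$\operatorname{dist}(A,A')=\sup|R_A(f,g)-R_{A'}(f,g)|,$$

with the supremum over pairs of unit sources. This controls the difference of the solution operators on $L^2(\Omega)$. In the Neumann case it also controls that of the Neumann-to-Dirichlet maps on $L^2(\partial\Omega)$.

A *property* is a functional $H[A]=\int_\Omega k(t,A(t))\,dt$, where $|k|\le1$ and $k$ is 1-Lipschitz in each argument. Up to scale, smooth local averages of the conductivity or of its logarithm are examples.

### 2.2 The Discretization Theorem

For $0<\eta\le\frac12\min(1,a)$ define the *relaxed prior* $\mathsf C_\eta$ as follows.

- *Conduction:* $A(t)=s(t)A_1(t)$, where $A_1\in\mathsf C$ and $s$ is scalar with $|s-1|\le\eta$.
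- *Elasticity:* $a-\eta\le A\le b+\eta$, and $A(t)\in\mathsf M$ outside a set of volume at most $\eta|\Omega|$.

In the conduction case an isotropic prior remains isotropic.

**Theorem.** *For each such $\eta$ there are $\gamma>0$ and $K<\infty$ with the following property. For every $A\in\mathsf C$ and every $h=2^{-j}\le1$, some $h$-pixel medium $A_h\in\mathsf C_\eta$ satisfies*

$$\operatorname{dist}(A,A_h)\le Kh^\gamma,\qquad |H[A]-H[A_h]|\le\eta+Kh^\gamma\quad\text{for every property }H.$$

*The constants depend only on $\Omega,\mathsf M,a,b$ and $\eta$. For conduction, $\gamma$ depends only on $\Omega$, $a$ and $b$.*

For conduction we may therefore let $\eta$ tend to zero slowly with $h$ and retain the error $h^{\gamma/2}$.

### 2.3 Bracketing the Strict Bounds

Suppose we observe $\delta_i=R_{A_0}(f_i,g_i)+\epsilon_i$ for $i=1,\dots,n$, where $A_0\in\mathsf C$ is the true medium and $f_i,g_i$ are unit sources. Let $\Xi\subset\mathbf R^n$ contain the error vector with probability at least $1-\alpha$. The lower strict bound on $H[A_0]$ is

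$$v(\mathsf C,\Xi)=\inf\{H[A]:A\in\mathsf C,\ (\delta_i-R_A(f_i,g_i))_i\in\Xi\}.$$

Let $v_h$ denote the same infimum over $h$-pixel media. Put $\varrho=Kh^\gamma$ and $\Xi_\varrho=\Xi+[-\varrho,\varrho]^n$. Applying the theorem to each feasible medium gives

$$v_h(\mathsf C_\eta,\Xi_\varrho)-\eta-\varrho\ \le\ v(\mathsf C,\Xi)\ \le\ v_h(\mathsf C,\Xi).\tag{1}$$

The left side is a lower confidence bound of level at least $1-\alpha$, simultaneously for all properties. It is no smaller than $v(\mathsf C_\eta,\Xi_\varrho)-\eta-\varrho$, and $\varrho$ does not depend on $n$. Upper bounds follow on replacing $H$ by $-H$.

The theorem also covers normal modes. Fix a density $\mu$ bounded above and away from zero. The reciprocal squared eigenfrequencies are the eigenvalues of the form $R_A(\mu v,\mu v)$ on $L^2(\mu)$, restricted in the Neumann case to the orthogonal complement of $\ker D$. By the min-max principle, replacing $A$ by $A_h$ changes all of them by $O(h^\gamma)$.

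## 3 Comparing Two Media

Cubes are open and parallel to the axes, and $3P$ is the concentric triple of $P$. Write

$$\|w\|_{q,P}=\Big(|P|^{-1}\int_P|w|^q\Big)^{1/q}.$$

An *$A$-solution on $P$* is a field in $H^1(P)$ with $\operatorname{div}(A\,Du)=0$. A source *avoids* $P$ if it vanishes on $H^1_0(P)$; then $u_f$ is an $A$-solution on $P$. Until section 7.2, $K$ and the constants implied by $O(\cdot)$ depend only on $d,a,b$. A parameter appearing as a subscript shows further dependence.

### 3.1 Standard Facts

Media H-converge when the solutions of their Dirichlet problems, and the corresponding fluxes, converge weakly for every source. We use these facts [1, Chs. 1–2], [18].

**(H1)** The media on the unit cube form a compact metric space under H-convergence, and those with $a\le A\le b$ form a closed subset. Convergence in $L^1$ implies H-convergence. Two sequences whose $L^\infty$ distance tends to zero have the same limits. We fix a metric, the *H-distance*, and transfer it to other cubes by rescaling.

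**(H2)** H-convergence passes to subcubes. It holds on a cube if it holds on each piece of a finite partition into cubes. It commutes with multiplication by positive constants, and hence by positive continuous scalar functions.

**(H3)** Suppose $A_n$ H-converges to $A$, the $u_n$ are $A_n$-solutions, and $u_n\rightharpoonup u$, $w_n\rightharpoonup w$ in $H^1$. Then $u$ is an $A$-solution, and $A_nDu_n\cdot Dw_n\to A\,Du\cdot Dw$ as distributions.

**(H4)** If $A$ is periodic, then $A(Lt)$ H-converges as $L\to\infty$ to a constant effective material lying between the harmonic and arithmetic means. For conduction, let $\bar A$ be constant and $w$ a small periodic scalar function of mean zero. The effective material of $(1+w)\bar A$ is

$$\bar A-\sum_{\nu\in\mathbf Z^d\setminus\{0\}}|\hat w(\nu)|^2\,\Gamma_\nu+O(\|w\|_\infty^3),\qquad \Gamma_\nu=\frac{\bar A\nu\otimes\bar A\nu}{\nu\cdot\bar A\nu}.\tag{2}$$

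We also use Meyers' estimate [17]. There is $p=p(d,a,b)>2$ such that $\|Du\|_{p,P}\le K\|Du\|_{2,3P}$ for every $A$-solution on $3P$. In its global form, it bounds $Du_f$ in $L^{p_0}(\Omega)$ uniformly over media and unit sources, for some $p_0=p_0(\Omega,a,b)>2$. For both equations these estimates follow from the Caccioppoli and Korn inequalities and Gehring's lemma; see [9, 10, 11].

Finally, let $A'$ agree with $A$ outside a set $Z$, and let primes mark its fields. Subtracting the two weak equations gives

$$R_A(f,g)-R_{A'}(f,g)=\int_Z(A'-A)Du_f\cdot Du'_g,\tag{3}$$

$$\|D(u'_f-u_f)\|_{L^2(\Omega)}\le K\|Du_f\|_{L^2(Z)}.\tag{4}$$

### 3.2 A Local Discrepancy

For media $A,A'$ on a cube $P$, define

$$\Delta_P(A,A')=\sup\ \frac1{|P|}\int_P(A'-A)Du\cdot Dw.$$

The supremum is over $A$-solutions $u$ with $\|Du\|_{p,P}\le1$ and $A'$-solutions $w$ with $\|Dw\|_{2,P}\le1$.

**Lemma 1.** *If $A_n$ and $A'_n$ H-converge on $P$ to $A$ and $A'$, then $\limsup\Delta_P(A_n,A'_n)\le\|A-A'\|_\infty$.*

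*Proof.* Take nearly extremal $u_n,w_n$. After subtracting elements of $\ker D$ and passing to a subsequence, they converge weakly in $H^1$ to $u,w$. By (H3), applied to each medium,

$$(A'_n-A_n)Du_n\cdot Dw_n\to(A'-A)Du\cdot Dw$$

as distributions. The products are bounded in $L^{2p/(p+2)}$, and this exponent exceeds one. Hence their integrals over $P$ converge too. □

**Lemma 2.** *Let $A'$ differ from $A$ only on finitely many disjoint cubes $P_i$, with $\Delta_{P_i}(A,A')\le\beta$. Let $f$ avoid every $P_i$. Form $\tilde u$ from $u=u_f$ by replacing it on each $P_i$ with the $A'$-solution having the same boundary values. Then*

$$\|D(u'_f-\tilde u)\|^2_{L^2(\Omega)}\le K\beta^2\sum_i|P_i|\,\|Du\|^2_{p,P_i}.$$

*Proof.* The field $w=\tilde u-u'_f$ lies in $V$ and is an $A'$-solution on each $P_i$. Since $\tilde u-u\in H^1_0(P_i)$,

$$\int_\Omega A'Dw\cdot Dw=\sum_i\int_{P_i}(A'D\tilde u-A\,Du)\cdot Dw=\sum_i\int_{P_i}(A'-A)Du\cdot Dw .$$

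Now use the definition of $\Delta$ and the Cauchy–Schwarz inequality. □

**Lemma 3.** *For each $\varepsilon>0$ there is $j$ with the following property. Every $\mathsf M$-valued medium $A$ on the unit cube is within H-distance $\varepsilon$ of an $\mathsf M$-valued $2^{-j}$-pixel medium $A^\flat$ such that $|\int k(A)-\int k(A^\flat)|\le\varepsilon$ for all 1-Lipschitz $k$.*

*Proof.* Add the H-distance to the supremum over $k$ of the last expression. The $\mathsf M$-valued media are totally bounded in this metric, by (H1) and compactness of the probability measures on $\mathsf M$. Pixel media are dense, since they are dense in $L^1$. So finitely many of them form an $\varepsilon$-net. □

## 4 Neutral Substitutes

Fix $\eta$ and a number $\beta>0$. Let $A$ have values in $\mathsf M$ on a cube $P$. A medium $A^*$ on $P$ is a *substitute* for $A$ if

1. it obeys the relaxed prior, with $P$ in place of $\Omega$;
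2. the means over $P$ of $k(A)$ and $k(A^*)$ differ by at most $(2b+1)\eta$ for all 1-Lipschitz $k$;
3. $\Delta_P(A,A^*)\le\beta$.

The next lemma finds a pixel substitute that a given family of nearly uniform fields cannot detect.

**Lemma 4.** *There is $\omega\in(0,1)$, depending only on $d,a,b$, such that for all $\Lambda,\beta,\eta$ there are $\zeta>0$ and $j_1$ with the following property.*

*Let $A$ be a medium on $\Omega$ and let $3P\subset\Omega$. Suppose that on $P$ the medium has values in $\mathsf M$ and is within H-distance $\zeta$ of a constant $\bar A$ with $a\le\bar A\le b$. Let $X$ be a space of sources avoiding $3P$, and $m:X\to S$ an injective linear map with*

$$\|Du_f\|_{2,3P}\le\Lambda|mf|,\qquad\|D\tilde u_f-mf\|_{2,P}\le\omega|mf|\qquad(f\in X).\tag{5}$$

*Here $\tilde u_f$ is the $\bar A$-solution on $P$ with the boundary values of $u_f$. Then $A$ has a substitute on $P$, constant on the dyadic subcubes of relative side $2^{-j_1}$, whose insertion leaves $R(f,g)$ unchanged for all $f,g\in X$.*

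*For conduction, $\zeta$ depends only on $d,a,b$ and $\Lambda$.*

The proof occupies the rest of this section. Rescale $P$ to the unit cube. Put $Y=mX$, and write $B_Y$ for the compression of a material $B$ to $Y$. If inserting $A^*$ on $P$ turns $A$ into $A'$, define a symmetric map $\Pi(A^*)$ on $Y$ by

$$\Pi(A^*)\,mf\cdot mg=R_A(f,g)-R_{A'}(f,g).$$

We shall construct $\lambda>0$ and pixel substitutes $A_E$, indexed by the materials $E$ with $|E|\le\lambda$. They will depend continuously on $E$ in $L^\infty$ and satisfy

$$|\Pi(A_E)-E_Y|\le\lambda.\tag{6}$$

This suffices. Let $E$ range over the symmetric maps on $Y$, extended by zero. Then $E\mapsto E-\Pi(A_E)$ maps the ball of radius $\lambda$ continuously into itself. At a Brouwer fixed point, $\Pi(A_E)=0$.

### 4.1 Inserting a Nearly Homogeneous Medium

Let $\varepsilon>0$. If $A$ and $A^*$ are close enough in H-distance to constants $\bar A$ and $B$, then

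$$|\Pi(A^*)-(B-\bar A)_Y|\le K|B-\bar A|\,(\omega+|B-\bar A|)+\varepsilon.\tag{7}$$

The required closeness depends only on $d,a,b,\varepsilon,\Lambda$.

To see this, insert $\bar A$, then $B$, then $A^*$. By (4), (5) and Meyers' estimate, the fields of all four media satisfy $\|Du_f\|_{p,P}\le K\Lambda|mf|$. Let $\Delta$ be the larger of $\Delta_P(A,\bar A)$ and $\Delta_P(B,A^*)$. By Lemma 1 and compactness, $\Delta$ tends to zero uniformly with the two H-distances. By (3), the first and last insertions contribute at most $K\Lambda^2\Delta$.

Once $\bar A$ is inserted, Lemma 2 and (5) give

$$\|Du_f-mf\|_{2,P}\le(\omega+K\Lambda\Delta)|mf|.$$

Passing to $B$ changes this field by at most $K|B-\bar A||mf|$ when $\Delta$ is small, by the energy estimate. Applying (3) to the middle insertion proves (7).

### 4.2 Elasticity

Choose a negative power of two $\phi\le\eta$, and let $\lambda\le\min(\phi\eta,\beta/4)$. For $L$ a power of two, let $Z_L$ be the set where the fractional part of $Lt_1$ is less than $\phi$. With $A^\flat$ from Lemma 3, put

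$$A_E=\bar A+E/\phi\ \text{ on }Z_L,\qquad A_E=A^\flat\ \text{ elsewhere.}$$

This medium has the first two properties of a substitute if the tolerance in Lemma 3 is at most $\eta$.

If $A^\flat$ were equal to $\bar A$, the medium would be periodic. By the bounds in (H4), its effective material would be

$$B_E=\bar A+E+O(\lambda^2/\phi).$$

Take $L$ large, and then $\zeta$ and the tolerance in Lemma 3 small. By (H1), (H2) and (H4), $A_E$ is then as close to $B_E$ in H-distance as we please, uniformly in $E$ and $\bar A$. Hence (7) gives

$$|\Pi(A_E)-E_Y|\le K\lambda(\omega+\lambda/\phi)+\lambda/4 .$$

This implies (6) if $\omega$ and $\lambda/\phi$ were chosen small. We may also assume $|B_E-\bar A|\le2\lambda\le\beta/2$, and then Lemma 1 lets us arrange $\Delta_P(A,A_E)\le\beta$.

### 4.3 Conduction

Now we may only multiply by scalar functions. Anisotropic effects will come from the second-order term in (2).

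The matrices $\nu\otimes\nu$, for $\nu\in\mathbf Z^d$, generate a convex cone that is dense in the nonnegative matrices. By compactness there is a finite set $\mathcal V$ of pairwise nonparallel integer vectors whose cone contains every $\bar A^{-1}$, $a\le\bar A\le b$, in its interior. Thus $\bar A$ lies uniformly in the interior of the cone generated by the $\Gamma_\nu$, $\nu\in\mathcal V$. For $|E|\le\lambda$ we can therefore write

$$E=c_0\bar A-\sum_{\nu\in\mathcal V}c_\nu(E)\,\Gamma_\nu,\qquad 0\le c_0,\,c_\nu(E)\le K\lambda,\tag{8}$$

with $c_0$ independent of $E$ and $c_\nu$ affine in $E$.

Let $\mathcal W_\nu$ be the span of $\cos(2\pi l\,\nu\cdot t)$ for $1\le l\le d^2+1$, and let $\mathcal W$ be the orthogonal sum of these spaces. For $w=\sum w_\nu\in\mathcal W$ put

$$\Gamma(w)=\sum_\nu\|w_\nu\|_2^2\,\Gamma_\nu,\qquad w^L(t)=w(Lt).$$

An $A$-solution minimizes energy for its boundary values. So (5) gives $\|Du_f\|_{2,P}\le K|mf|$, with $K$ independent of $\Lambda$. For scalar $s$ with $\|s\|_\infty\le1/2$, equation (3) and the Neumann series for the perturbed field yield

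$$\Pi((1+s)A)=\Pi_1(s)+\Pi_2(s,s)+O(\|s\|_\infty^3).\tag{9}$$

Here $\Pi_1$ is linear and $\Pi_2$ is bilinear, both with norm at most $K$.

We identify these coefficients by testing at the fixed amplitude $\omega$. Apply (7), with $\varepsilon=\omega^3$, to $(1+\omega)A$ and to $(1\pm\omega w^L)A$, where $w\in\mathcal W$ and $\|w\|_2=1$. For large $L$ and then small $\zeta$, these media are close enough to the constants $(1+\omega)\bar A$ and $\bar A-\omega^2\Gamma(w)+O(\omega^3)$, respectively. This follows from (H2) and (2), uniformly in $w$ and $\bar A$ by (H1). Comparing with (9), and averaging over the two signs, gives

$$\Pi_1(1)=\bar A_Y+O(\omega),\qquad\Pi_2(w^L,w^L)=-\Gamma(w)_Y+O(\omega\|w\|_2^2).\tag{10}$$

By homogeneity the second relation holds for every $w\in\mathcal W$, however small. The numbers $L$ and $\zeta$ are now fixed, and they do not depend on $\eta$, $\beta$ or $\mathsf M$.

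The linear term could swamp the quadratic one at small amplitudes, so we remove it. The range of $\Pi_1$ has dimension at most $d^2$. Hence each $\mathcal W_\nu$ contains a unit vector $w_\nu$ with $\Pi_1(w_\nu^L)=0$. Put

$$s_E=c_0+\sum_\nu c_\nu(E)^{1/2}\,w_\nu^L .$$

Equations (8)–(10) give

$$\Pi((1+s_E)A)=E_Y+O(\omega\lambda+\lambda^{3/2}).$$

The error is at most $\lambda/2$ if $\omega$ and $\lambda$ are small. Take $\lambda$ so small that also $\|s_E\|_\infty\le\min(\eta,\beta/(2b))$.

Finally, let $A_E=(1+s_E^\flat)A^\flat$, where $A^\flat$ comes from Lemma 3 and $s_E^\flat$ is the pixel average of $s_E$. All possible $s_E$ lie in one compact set of continuous functions. By (H1), (H2) and Lemma 1, a sufficiently fine mesh $2^{-j_1}$ ensures, uniformly,

$$K\Lambda^2\Delta_P((1+s_E)A,A_E)\le\lambda/2,\qquad\Delta_P(A,A_E)\le\beta .$$

Then $A_E$ is a substitute, and (3) gives (6). This proves Lemma 4. □

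## 5 Counting the Fields That Reach a Cube

Let $F\subset V^*$ be a finite-dimensional space of sources, with any Euclidean norm $|\cdot|$. Eigenvalues and norms of forms on $F$ refer to this norm. For a medium $A$ and a cube $Q$, define the Gram form

$$G(A,Q)[f]=\|Du_f\|^2_{2,Q}.$$

We shall later scale the norm so that eigenvalues of order one are negligible.

For a nonnegative form $G$, let $e_k(G)$ be the $k$th elementary symmetric function of its eigenvalues, with $e_0=1$. Define

$$W(G)=(1+\operatorname{tr}G)^{1/2}\;e_{N+1}(G\oplus I_{N+1})^{1/(4N+4)} .$$

Then $W$ is increasing in $G$, and

$$(1+\operatorname{tr}G)^{1/2}\le W(G)\le K(1+\operatorname{tr}G)^{3/4}.\tag{11}$$

The function $e_k^{1/k}$ is concave on nonnegative matrices [16]. Hence $W^{4/3}$ is concave, being a weighted geometric mean of concave functions. In particular $W(cG)\le c^{3/4}W(G)$ for $c\ge1$.

**Lemma 5.** *Let $G,G'$ be nonnegative forms on $F$, let $m:F\to S$ be linear, and let $0<\theta<1$. Suppose that for all $f$,*

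$$|mf|^2\le c\,G[f],\qquad G'[f]\le c\,(|mf|^2+\theta^2G[f]).$$

*If $\theta G[f]>|mf|^2+|f|^2$ for some $f$, then $W(G')\le K_c\,\theta^{1/(4N+4)}\,W(G)$.*

*Proof.* The quantity $e_{N+1}(G\oplus I_{N+1})$ is comparable to $\Sigma(G)=\sum_{k=0}^{N+1}e_k(G)$. Since $G'\le K_cG$, it suffices to prove $\Sigma(G')\le K_c\theta\,\Sigma(G)$.

Put $T=m^*m$. By the Cauchy–Binet formula, $e_k(T+sG)$ is a polynomial in $s$ with nonnegative coefficients. Therefore

$$e_k(T+\theta^2G)\le e_k(T)+\theta^2e_k(T+G)\le e_k(T)+K_c\theta^2e_k(G).$$

Also $e_{N+1}(T)=0$. For $0\le k\le N$, the number $e_k(T)$ is the sum of $|\psi|^2$ over the exterior products $\psi$ of $k$ distinct coordinate functionals of $m$.

Take the exceptional $f$ with $|f|=1$, and put $\varphi=G(f,\cdot)/G[f]^{1/2}$. Then $\varphi\otimes\varphi\le G$ and $\varphi(f)=G[f]^{1/2}$. Contraction with $f$ gives

$$G[f]^{1/2}\psi=\iota_f(\varphi\wedge\psi)+\varphi\wedge\iota_f\psi .$$

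Any exterior product of $\varphi$ with coordinate functionals of $m$ has squared norm at most $\Sigma(T+\varphi\otimes\varphi)\le K_c\Sigma(G)$. Hence

$$|\psi|^2\le K_c\,\frac{1+|mf|^2}{G[f]}\,\Sigma(G)\le K_c\theta\,\Sigma(G).\qquad\square$$

The next lemma controls $W$ while the medium is being changed.

**Lemma 6.** *Let disjoint congruent subcubes fill the fraction $q$ of a cube $Q$. Suppose they are visited one at a time. The medium may change between visits, but always agrees with $A$ outside $Q$. At each visit choose a remaining cube $P$ whose current Gram form has the least value of $W$, and call that value $W_P$. Then*

$$\sum_P|P|\,W_P\le K_0\,q^{1/4}\,|Q|\,W(G(A,Q)),$$

*where $K_0$ depends only on $d,a,b$.*

*Proof.* Let $z$ be the relative volume of one subcube. When $i$ cubes remain, (4) shows that the average of their current Gram forms is at most $K(iz)^{-1}G(A,Q)$. Concavity of $W^{4/3}$ gives

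$$W_P\le K(iz)^{-3/4}\,W(G(A,Q)).$$

Finally, $z\sum_{i\le q/z}(iz)^{-3/4}\le4q^{1/4}$. □

## 6 Nearly Homogeneous Cubes

Fix a negative power of two $\kappa\le1/4$ so small that

$$K_0\big(\kappa+((2d+1)\kappa)^{1/4}\big)\le1/2 .\tag{12}$$

Let $\theta\le\kappa$ be another negative power of two. For a dyadic cube $Q$ of side $r$, its *cells* are its dyadic subcubes of side $\theta r$. Its *core* is the concentric cube of side $(1-2\kappa)r$, which is a union of cells. Since $\kappa$ depends only on $d,a,b$, we absorb it into $K$.

### 6.1 Most Cubes Are Good

Call $Q$ *good* if there is a constant $\bar A$, with $a\le\bar A\le b$, such that two conditions hold on every cell $P$ of the core. First, $A$ is within H-distance $\zeta$ of $\bar A$ on $P$. Second, every $A$-solution $u$ on $Q$ satisfies

$$|\xi|\le K_1\|Du\|_{2,Q},\qquad\|D\tilde u-\xi\|_{2,P}\le K_1\theta\,\|Du\|_{2,Q}.\tag{13}$$

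Here $\xi$ is the mean of $Du$ over $P$, and $\tilde u$ is the $\bar A$-solution on $P$ with the boundary values of $u$.

Interior estimates for constant coefficients give (13) when $A=\bar A$, with a constant depending only on $d,a,b$. We take $K_1$ to be twice that constant. Goodness depends only on the medium inside $Q$.

**Lemma 7.** *There is $j_0=j_0(d,a,b,\theta,\zeta)$ with the following property. If $a\le A\le b$ on a dyadic cube, then for some $j\le j_0$ all but a fraction $\kappa$ of its dyadic subcubes of relative side $2^{-j}$ are good.*

*Proof.* We first show that the unit cube is good for all media in some H-open neighborhood $\mathcal N$ of the constants between $a$ and $b$. Let $A_n$ H-converge to such a constant $\bar A$. The first condition holds for large $n$ by (H2).

Suppose (13) fails for a sequence of solutions with $\|Du_n\|_2=1$. We may assume that the cell $P$ is fixed and that $u_n\rightharpoonup u$ in $H^1$. By (H3), $u$ is an $\bar A$-solution. For any smooth cutoff $\chi$ compactly supported in $P$, the minimum principle gives

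$$\|D(\tilde u_n-u)\|_{2,P}\le K\|D((1-\chi)(u_n-u))\|_{2,P}.$$

Now $u_n\to u$ in $L^2$, and $Du_n$ is bounded in $L^p(P)$ by Meyers' estimate. Letting $n\to\infty$ and then $\chi\uparrow1$ shows that $D\tilde u_n\to Du$ in $L^2(P)$. The means $\xi_n$ converge as well. Since $u$ satisfies (13) with $K_1/2$, we have a contradiction. Thus $\mathcal N$ exists.

Next suppose that for each $n$ some medium $A_n$ has no suitable $j\le n$. Pass to an H-limit $A_\infty$. By (H1), $\mathcal N$ contains every medium sufficiently close in $L^1$ to one of the constants. By Lebesgue's differentiation theorem, there is a level $j$ at which the rescaled restrictions of $A_\infty$ lie in $\mathcal N$ for all but a fraction $\kappa$ of the subcubes. By (H2) the same holds for $A_n$ when $n$ is large, again a contradiction. □

### 6.2 Either a Substitute Exists or the Determinant Drops

**Lemma 8.** *One can choose $\theta,\beta,\Lambda$ and $K_2$, depending only on $d,a,b$, so that the following holds with $\zeta$ and $j_1$ from Lemma 4.*

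*Let $A$ be a medium on $\Omega$ with values in $\mathsf M$ on a good cube $Q$. Suppose all sources in $F$ avoid $Q$, and put $G=G(A,Q)$. Let $A'$ result from $A$ by substitutions on finitely many disjoint subcubes of the core, and let $P$ be a cell of the core disjoint from them. Then at least one of these statements holds:*

*(i) $W(G(A',P))\le\kappa\,W(G)$;*

*(ii) there is a substitute on $P$, of relative mesh $2^{-j_1}$, whose insertion into $A'$ changes the response on $F$ by a form of norm at most $K_2|P|\,W(G)$.*

*Proof.* Let $mf$ be the mean over $P$ of $Du_f$, computed for $A$. The right side of Lemma 2 is at most $K\beta^2|Q|\,G[f]$, by Hölder's inequality and Meyers' estimate on the core. Since $P$ has not been changed,

$$\|D(u'_f-u_f)\|_{2,P}\le K\beta\theta^{-d/2}G[f]^{1/2}.$$

Set $\beta=\theta^{1+d/2}$. Let $\tilde u'_f$ be the $\bar A$-solution on $P$ with the boundary values of $u'_f$. Then (13) and the minimum principle give

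$$|mf|^2\le KG[f],\qquad\|D\tilde u'_f-mf\|_{2,P}\le K\theta\,G[f]^{1/2},\tag{14}$$

$$G(A',P)[f]\le K(|mf|^2+\theta^2G[f]).\tag{15}$$

If $\theta G[f]>|mf|^2+|f|^2$ for some $f$, then Lemma 5 gives (i), provided $\theta$ is small.

Otherwise, let $X$ be spanned by the eigenvectors of $m^*m$ with eigenvalue at least one. Then $m$ is injective on $X$, and

$$G[f]\le2\theta^{-1}|mf|^2\ \text{ on }X,\qquad G[f]\le2\theta^{-1}|f|^2\ \text{ on }X^\perp .$$

Since $3P\subset Q$, inequality (4) gives the first half of (5) for $A'$, with $\Lambda=K\theta^{-(d+1)/2}$. Inequality (14) gives the second half once $K\theta^{1/2}\le\omega$. Fix such a $\theta$, and insert the substitute supplied by Lemma 4.

The change in the response vanishes on $X\times X$. By (3), (4), (14) and (15), it is bounded on all of $F\times F$ by $K|P|\,G[f]^{1/2}G[g]^{1/2}$. Split $f$ and $g$ along $X\oplus X^\perp$. Every surviving term has a factor in $X^\perp$, so the norm of the change is at most $K\theta^{-1/2}|P|(\operatorname{tr}G)^{1/2}$. With (11), this gives (ii). □

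## 7 Discretizing the Whole Body

All the constants are now fixed. Put $J=j_0+\log_2(1/\theta)$. For conduction, $\zeta$ and hence $J$ depend only on $d,a,b$.

### 7.1 The Recursion

**Lemma 9.** *Let $A$ be a medium on $\Omega$ with values in $\mathsf M$ on a dyadic cube $Q\subset\Omega$ of side $r$. Suppose all sources in $F$ avoid $Q$, and put $W=W(G(A,Q))$. For each integer $k\ge0$ one can make substitutions on disjoint dyadic subcubes of $Q$ so that*

1. *every substitute is constant on dyadic cubes of side $2^{-kJ-j_1}r$;*
2. *the part of $Q$ left unsubstituted has volume at most $2^{-k}|Q|W$;*
3. *the response on $F$ changes by a form of norm at most $2K_0K_2|Q|W$.*

*Proof.* For $k=0$ do nothing, since $W\ge1$. For $k\ge1$, subdivide $Q$ as in Lemma 7 and proceed in two stages.

In the first stage, visit the good subcubes $Q'$ in the order prescribed by Lemma 6. Let $W_{Q'}$ be the value of $W$ on arrival, so that

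$$\sum|Q'|\,W_{Q'}\le K_0|Q|W.$$

Treat all the cells of the core of $Q'$, one after another, before leaving $Q'$. Lemma 8 applies to each cell, with the medium found on arrival in the role of $A$. If alternative (ii) holds, make that substitution. Otherwise (i) holds, and we apply the induction hypothesis to the cell and the current medium. In either case we make only substitutions inside the core, so Lemma 8 remains applicable to the next cell.

What remains consists of the cells of the subcubes that are not good, and the cells outside the cores of those that are. These cells are congruent and fill at most the fraction $(2d+1)\kappa$ of $Q$. In the second stage, visit them in the order of Lemma 6 and apply the induction hypothesis to each.

Consider all the cells $P$ to which the induction hypothesis was applied, with their values $W_P$ at that time. By (i), Lemma 6 and (12),

$$\sum|P|\,W_P\le\kappa K_0|Q|W+K_0((2d+1)\kappa)^{1/4}|Q|W\le\tfrac12|Q|W .$$

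This proves assertion 2. The substitutions made under (ii) change the response by at most $K_2K_0|Q|W$ in all. The recursive calls change it by at most $2K_0K_2\cdot\frac12|Q|W$. This proves assertion 3. Assertion 1 holds because every cell has side at least $2^{-J}r$. □

The resolution $j_1$ of the substitutes is paid for once, not at each level. This is why the exponent for conduction does not depend on $\eta$.

### 7.2 Proof of the Theorem

Constants may now depend on $\Omega$. Let $\rho=2^{-l}$ be small, and let $\mathcal Q$ be the family of dyadic cubes of side $\rho$ contained in $\Omega$. They cover $\Omega$ except for a boundary strip of width $O(\rho)$.

*Reduction to finitely many sources.* Let $F$ be spanned by the functionals that integrate one component of $v$ over $\partial Q$, for $Q\in\mathcal Q$. These sources avoid every cube of $\mathcal Q$, and $\dim F\le K\rho^{-d}$.

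Suppose $\|v\|_V=1$ and $v$ is annihilated by $F$. Poincaré's inequality on the cubes and the trace estimate on the strip give $\|v\|_{L^2(\Omega)}\le K\rho^{1/2}$. The inequality

$$\|v\|^2_{L^2(\partial\Omega)}\le K\|v\|_{L^2(\Omega)}\|v\|_V$$

then gives $\|v\|_{L^2(\partial\Omega)}\le K\rho^{1/4}$. By duality, every unit source lies within $K\rho^{1/4}$ of $F$ in $V^*$.

*Substitution.* Give $F$ the norm $|f|=\tau\|f\|_{V^*}$, with $\tau=\rho^{3d+1}$. For every medium and every $Q\in\mathcal Q$ we have $\operatorname{tr}G\le K\rho^{-2d}\tau^{-2}$. Hence (11) gives

$$W\le K\rho^{-3d/2}\tau^{-3/2}=K\rho^{-6d-3/2}.$$

Apply Lemma 9 to the cubes of $\mathcal Q$ in succession, with $k=(6d+3)l$, and call the result $A'$. For $f,g\in F$,

$$|R_A(f,g)-R_{A'}(f,g)|\le K\rho^{-6d-3/2}\tau^2\|f\|_{V^*}\|g\|_{V^*}=K\rho^{1/2}\|f\|_{V^*}\|g\|_{V^*}.$$

Responses are uniformly bounded on $V^*$, so $\operatorname{dist}(A,A')\le K\rho^{1/4}$.

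*The remainder.* The unsubstituted set $Z$, including the boundary strip, has volume at most $K\rho$. Fill it with one fixed material from $\mathsf M$, and call the result $A_h$. By (3) and the global Meyers estimate,

$$\operatorname{dist}(A',A_h)\le K|Z|^{1/2-1/p_0}.$$

The medium $A_h$ lies in $\mathsf C_\eta$. It is an $h$-pixel medium whenever

$$\log_2(1/h)\ge l\,(1+(6d+3)J)+j_1 .$$

Take the largest such $l$. This proves the estimate for the response, with

$$\gamma=\frac{\min(1/4,\ 1/2-1/p_0)}{1+(6d+3)J}.$$

The factor $2^{\gamma j_1}$ goes into the constant. Enlarging the constant also covers the finitely many coarse meshes.

*Properties.* Each substituted cube has side at most $\rho$. Freeze the first argument of $k$ on each of them and use the second condition on a substitute. Together with the bound on $|Z|$, this gives

$$|H[A]-H[A_h]|\le(2b+1)|\Omega|\,\eta+K\rho .$$

Running the construction with a suitably smaller $\eta$ completes the proof. □

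## 8 Discussion

For both equations, polynomially many pixels in $1/\varepsilon$ reproduce every measurement on an arbitrary admissible medium to accuracy $\varepsilon$. A fixed, arbitrarily small relaxation of the prior is enough, and no nonlocal terms are needed.

One cannot expect better than an algebraic rate in general. Take $\Omega=(0,1)$ with Dirichlet conditions, let $A$ alternate between $a$ and $b>a$ on half-pixels, and take as source the indicator of $(0,\frac12)$. On $(\frac12,1)$ the flux is a constant bounded away from zero. The field there is a zigzag at $L^2$ distance of order $h$ from every function that is affine on each pixel. The field of any $h$-pixel medium is such a function, so $\gamma\le1$ in this example.

The proof gives no numerical values for $\gamma$ and $K$, because $j_0$ and $j_1$ come from compactness. Using (1) on field data would require quantitative forms of Lemmas 1, 3, 4 and 7. It would also require global optimization, since the pixel problems are in general not convex.

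Three questions remain. What is the best exponent? Can it be made independent of $\eta$ for elasticity? For isotropic conductivities between two bounds, does an algebraic rate hold with no relaxation of the prior?
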